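\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\ov}{\overline}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Worst-case Failure Probabilities of Closed-form Estimators for the Beta Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how often a closed-form estimator of the beta distribution can be badly wrong. The criterion is the probability, maximized over all shape parameters, that the fitted distribution misses the true one by more than $\varepsilon$ in total variation. For the two estimators studied by Chen and Xiao, this probability is $\exp\{-\Theta(\sqrt n)\}$ for each fixed $\varepsilon\in(0,1)$, whereas for maximum likelihood it is exponentially small in $n$. A better choice of moments does not help. For any two estimating equations that are linear in the shape parameters, with measurable coefficients not depending on $n$, there is an $\varepsilon$ for which the probability is at least $\exp(-C\sqrt n)$ for infinitely many $n$. This barrier is then broken by new closed-form estimators built from pairs of observations. They need $O(n)$ operations and fail with probability at most $C\exp(-cn\varepsilon^2)$, with absolute constants. For small $\varepsilon$ this is optimal among all estimators, up to the constants.
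\end{abstract}

\section{Introduction}

Since the debate between Pearson and Fisher, point estimators have mostly been ranked by their asymptotic variances. \citet{bahadur} proposed to rank them by the probability of an error of fixed size. The two criteria can disagree, as they do for the sample mean under heavy tails \citep{catoni}. The second criterion matters when an estimator is computed many times without inspection, for example on every candidate segment in change point detection. This is also where a closed form is most useful.

For the gamma and beta distributions, the maximum likelihood (ML) estimators have no closed form, and several substitutes have been developed. \citet{ye} obtained one for the gamma distribution. \citet{tamae} and \citet{papadatos} found the score-adjusted moment (SAM) estimators for the beta distribution. \citet{chen} gave a new derivation of the SAM estimators, introduced refined score-adjusted estimators, and found both to be numerically very close to ML. These constructions belong to Stein's method of moments \citep{ebner} and to the transformed-score family of \citet{vila}. The last two papers also give asymptotically efficient two-step procedures involving special functions. Recently, \citet{oik} proved that the SAM estimators always have smaller asymptotic variances than the classical moment estimators. The guarantees in this literature concern bias, variance and limit laws. We know of no earlier result on the worst-case probability of a large error.

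Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ from $\Beta(\alpha,\beta)$, whose density is proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$. Write $\theta=(\alpha,\beta)$, $Y_i=1-X_i$ and $y=1-x$, and let a bar denote a sample mean. Let $d(\theta,\theta')\in[0,1]$ be the total variation distance between the two beta distributions. The \emph{worst-case failure probability} of an estimator $\hat\theta$ is
\begin{equation}\label{eq:pi}
\pi_n(\hat\theta;\varepsilon)=\sup_{\theta\in(0,\infty)^2}\PP_\theta\{d(\hat\theta,\theta)>\varepsilon\},\qquad 0<\varepsilon<1.
\end{equation}
An estimate that is undefined or lies outside $(0,\infty)^2$ counts as a failure.

This study determines how far the estimators in \citet{chen} can be improved under \eqref{eq:pi}. First, for fixed $\varepsilon$, we show that $-\ln\pi_n$ has exact order $\sqrt n$ for both of them, while it has order at least $n$ for ML. To guarantee a small failure probability $\gamma$ at all parameters, they therefore need a sample of order $\ln^2(1/\gamma)$ instead of $\ln(1/\gamma)$. Second, we show that the cause is the device that gives them a closed form, namely solving two linear equations. No fixed pair of equations linear in $(\alpha,\beta)$ achieves $-\ln\pi_n/\sqrt n\to\infty$ for every $\varepsilon$. Third, we construct closed-form estimators with $\pi_n\le Ce^{-cn\varepsilon^2}$. Bounds of this type are classical for minimum distance estimators \citep{devroye}, but those require a numerical search.

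Section~\ref{sec:old} treats the two existing estimators, and Section~\ref{sec:linear} gives the general lower bound. Section~\ref{sec:new} presents the new estimators and the comparison with ML. Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Failure probabilities of the score-adjusted estimators}\label{sec:old}

Let $T=\ln(X/Y)$. The SAM estimators are
\begin{equation}\label{eq:sam}
\tilde\theta=\tilde s\,(\ov X,\ov Y),\qquad 1/\tilde s=\ov{XT}-\ov X\cdot\ov T .
\end{equation}
The refined estimators $\breve\theta=(\breve\alpha,\breve\beta)$ solve
\begin{equation}\label{eq:refined}
1+\alpha\,\ov{\ln X}-(\beta-1)M_X=0,\qquad 1+\beta\,\ov{\ln Y}-(\alpha-1)M_Y=0,
\end{equation}
where $M_X=\ov{X\ln X/Y}$ and $M_Y=\ov{Y\ln Y/X}$. Both are well-defined and positive unless all observations coincide \citep[Propositions 1 and 2]{chen}.

\begin{proposition}\label{p1}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold for $\hat\theta\in\{\tilde\theta,\breve\theta\}$ and all sufficiently large $n$.
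\begin{enumerate}[(i)]
\item $\pi_n(\hat\theta;\varepsilon)\ge\exp(-C_\varepsilon\sqrt n)$.
\item $\pi_n(\hat\theta;\varepsilon)\le\exp(-c_\varepsilon\sqrt n)$.
\end{enumerate}
\end{proposition}

The lower bound comes from strongly U-shaped distributions, whose logits are nearly two-sided exponential \citep{volodin}. Let $\theta=\lambda(a,b)$ and $U=\lambda T$, and write $u_\pm=\max(\pm u,0)$. The density of $U$ is proportional to $e^{-au_--bu_+}(1+e^{-|u|/\lambda})^{-\lambda(a+b)}$. Hence
\begin{equation}\label{eq:laplace}
2^{-\lambda(a+b)}\le\frac{\text{density of }U\text{ at }u}{\ell_{a,b}(u)}\le2^{\lambda(a+b)},
\qquad \ell_{a,b}(u)=\frac{ab}{a+b}\,e^{-au_--bu_+}.
\end{equation}
Under $\ell_{1,\sqrt n}$, about $\sqrt n$ of the observations should be positive, each of size about $1/\sqrt n$. A sample with only one positive observation, of size about one, is unlikely, but only moderately so. Indeed, for $u_1,\dots,u_{n-1}<0<u_n\le R$,
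\begin{equation}\label{eq:cost}
\prod_{i=1}^n\ell_{1,\sqrt n}(u_i)\ge(1+n^{-1/2})^{-n}e^{-R\sqrt n}\prod_{i<n}e^{-|u_i|}
\ge e^{-(R+1)\sqrt n}\prod_{i=1}^ne^{-|u_i|}.
\end{equation}
On such a sample, the refined estimators compute $\breve\beta$ from the single positive observation. The SAM estimators give it as much weight as all the others together. Both can then be far off.

These parameters lie outside the range simulated by \citet{chen}, so there is no conflict with their numerical findings. Part (ii) shows that no other region of the parameter space is worse in order.

\section{Estimators from linear estimating equations}\label{sec:linear}

One may hope to repair this defect by choosing other moments. Let $Z:(0,1)\to\R^{2\times3}$ be a Borel function that does not depend on $n$, and consider the system
\begin{equation}\label{eq:linear}
\sum_{i=1}^nZ(X_i)\,(1,\alpha,\beta)^\T=0 .
\end{equation}
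Let $\hat\theta_Z$ be its solution, left undefined if there is no unique solution. This class contains the classical moment estimators, the estimators \eqref{eq:sam} and \eqref{eq:refined}, and the estimators of \citet{vila} with fixed transformations. It also contains every Stein estimator that solves
\begin{equation}\label{eq:stein}
\ov{\varphi'(T)}-\ov{(\beta X-\alpha Y)\varphi(T)}=0
\end{equation}
for two fixed test functions $\varphi$.

\begin{proposition}\label{p2}
For every such $Z$ there are $\varepsilon\in(0,1)$ and $C<\infty$ such that
\[
\pi_n(\hat\theta_Z;\varepsilon)\ge\exp(-C\sqrt n)\qquad\text{for infinitely many }n.
\]
\end{proposition}

No smoothness, integrability or unbiasedness is assumed. By Proposition~\ref{p1}(ii), the order $\sqrt n$ is sharp. In this sense both estimators of \citet{chen} already have the best order available in their class.

The proof shows that a smaller failure probability would force moment bounds on $Z$, and that these give a limiting system as $\lambda\to0$ in \eqref{eq:laplace}. Every limiting system is then defeated by the samples in \eqref{eq:cost} or by their mirror images.

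\section{Pairwise closed-form estimators}\label{sec:new}

\subsection{Construction}

We keep the first order moment condition and replace the second equation by one for $1/\alpha+1/\beta$. Define
\begin{equation}\label{eq:K}
K(x_1,x_2)=(x_1-x_2)\left[\frac{\ln\frac{x_1}{x_2}-\frac12\ln\frac{y_1}{y_2}}{1-y_1y_2}
+\frac{\frac12\ln\frac{x_1}{x_2}-\ln\frac{y_1}{y_2}}{1-x_1x_2}\right].
\end{equation}
Lemma~\ref{lK} shows that $\E K(X_1,X_2)=1/\alpha+1/\beta$, and that $K/\E K$ has an exponential tail uniformly in $\theta$. The idea of using an unbiased two-observation kernel is taken from \citet{papadatos}, who gave such kernels for the reciprocal gamma shape and for $1/(\alpha+\beta)$.

Let $\ov K$ be the average of $K(X_i,X_{i+1})$ over $1\le i<n$. The pairwise estimators are
\begin{equation}\label{eq:new}
\check\theta=\check s\,(\ov X,\ov Y),\qquad 1/\check s=\ov K\cdot\ov X\cdot\ov Y .
\end{equation}
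They take $O(n)$ operations. Once cumulative sums are stored, they take $O(1)$ operations on any segment of the data. If invariance under reordering is wanted, $\ov K$ may instead be averaged over all pairs, and Proposition~\ref{p3} holds for that version too.

The pairwise estimators can also serve as a safeguard for the SAM estimators. With $\delta_n=n^{-1/2}\ln n$, put
\[
\theta^*=s^*(\ov X,\ov Y),\qquad s^*=\operatorname{median}\{\check se^{-\delta_n},\ \tilde s,\ \check se^{\delta_n}\}.
\]

\begin{proposition}\label{p3}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}[(i)]
\item The estimators \eqref{eq:new} are well-defined and positive unless all observations coincide. For every $\varepsilon\in(0,1)$,
\[
\pi_n(\check\theta;\varepsilon)\le C\exp(-cn\varepsilon^2).
\]
\item Every estimator $\hat\theta$ satisfies $\pi_n(\hat\theta;\varepsilon)\ge\frac14\exp(-85n\varepsilon^2)$ for $\varepsilon\le1/13$.
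\item The bound in (i) holds for $\theta^*$ whenever $\varepsilon\ge C\delta_n$. For each fixed $\theta$, $\PP_\theta(\theta^*=\tilde\theta)\to1$, so $\theta^*$ has the same limit law as the SAM estimators.
\end{enumerate}
\end{proposition}

By (iii), the failure probability at any fixed $\varepsilon$ can be made exponentially small in $n$ without giving up the closed form or the asymptotic variance of the SAM estimators.

\subsection{Comparison with ML estimation}

The ML estimators do not share the defect found in Proposition~\ref{p1}. This follows from the standard bracketing argument \citep{wong}, and we include it to complete the comparison.

\begin{proposition}\label{p4}
For every $\varepsilon\le1/2$ there is $C_\varepsilon$ such that $\pi_n(\hat\theta_{\rm ML};\varepsilon)\le C_\varepsilon\exp(-n\varepsilon^2/4)$ for all $n\ge2$.
\end{proposition}

\section{Conclusion}\label{sec:end}

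We have shown that the two closed-form estimators of \citet{chen} have worst-case failure probability $\exp\{-\Theta(\sqrt n)\}$, and that no fixed pair of linear estimating equations improves this order for all error levels. An average over neighbouring pairs gives the optimal order $\exp(-cn\varepsilon^2)$.

The results concern orders of magnitude, and we have neither optimized the constants nor run simulations. In Proposition~\ref{p2} the error level depends on $Z$, and the bound is proved along a subsequence. That proposition does not cover test functions chosen from the data or one-step corrections. We do not know whether a rational function of finitely many ordinary sample means can attain the bound in Proposition~\ref{p3}(i).

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

The proofs use four lemmas, which are proved in Section~\ref{sec:lemmas} independently of the propositions. Throughout,
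\[
s=\alpha+\beta,\quad p=\frac\alpha s,\quad q=\frac\beta s,\quad m=\frac{\alpha\beta}s,\quad \eta=\ln\frac pq,\quad
\sigma=\min(m,\sqrt m),\quad w=m+pq .
\]
Thus $\alpha=m/q$ and $\beta=m/p$. Accents on these symbols refer to the corresponding estimator, and $\hat\eta=\ln(\ov X/\ov Y)$.

Put $V=T-\eta$. We regard $x$ and $y$ as functions of $v=\ln(x/y)-\eta$, and primes on functions denote derivatives in $v$. The density of $V$ is proportional to $e^{-G}$, where
\[
G=-\alpha\ln\frac xp-\beta\ln\frac yq,\qquad G'=s(x-p)=\beta x-\alpha y,\qquad G''=sxy .
\]
Further, let
\[
W=\frac{G'}m=\frac{x-p}{pq}=\frac{e^v-1}{1+p(e^v-1)},\quad L=\ln(1+2|W|),\quad H=vG',\quad \rho(v)=\frac{v^2}{2+|v|}.
\]
Inside expectations and sample means these functions are evaluated at $V$. Integration by parts gives $\E[G'\varphi]=\E\varphi'$ whenever $\varphi'$ is bounded. In particular $\E H=1$.

\subsection{Proof of Proposition~\ref{p1}}

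\subsubsection{Proof of Proposition~\ref{p1} (i)}

Fix $u_1,\dots,u_{n-1}<0<u_n$ and let $S=\sum_{i<n}|u_i|$. Take $T_i=u_i/\lambda$ and let $\lambda\to0$. Then $\ov X\to1/n$, $M_X\to-1/n$, $M_Y\to-(n-1)/n$, $\lambda\ov{\ln X}\to-S/n$ and $\lambda\ov{\ln Y}\to-u_n/n$. Therefore
\[
\frac{\tilde\theta}\lambda\to\frac{n\,(1,\,n-1)}{(n-1)u_n+S},\qquad
\frac{\breve\theta}\lambda\to\left(\frac{n-1}S,\ \frac1{u_n}\right).
\]
Let $\mathcal E$ be the set of such samples with $R\le u_n\le R+1$ and $S\le2n$. By \eqref{eq:cost} and the law of large numbers, $\mathcal E$ has probability at least $e^{-(R+3)\sqrt n}$ under $\ell_{1,\sqrt n}$ for large $n$.

Consider the densities $\ell_{a,b}$ given by the two limits on $\mathcal E$. For the SAM limit $a\le2/R$, and the mass of $\{u<-\sqrt R\}$ is at least $(1-1/n)e^{-2/\sqrt R}$. The true mass is at most $e^{-\sqrt R}$. For the refined limit $a\ge1/4$ and $b\le1/R$, so the mass of $\{u>0\}$ is at least $R/(R+4)$. The true mass is $1/(1+\sqrt n)$.

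Choose $R=R(\varepsilon)$ so that both differences exceed $\varepsilon$ for large $n$. Take $\theta=\lambda(1,\sqrt n)$ and let $\lambda\to0$ with $n$ fixed. By \eqref{eq:laplace} and Fatou's lemma, $\pi_n\ge e^{-(R+3)\sqrt n}$ for both estimators.

\subsubsection{Proof of Proposition~\ref{p1} (ii)}

Both estimators are equivariant under $X\leftrightarrow Y$, so assume $\alpha\le\beta$. Then $p\le1/2\le q$, $\eta\le0$ and $m\le\alpha\le2m$. Fix a small $\delta>0$ and let $n$ exceed a threshold depending only on $\delta$. Call an event \emph{typical} if its complement has probability at most $C_\delta e^{-c_\delta\sqrt n}$ for all $\theta$ under consideration. Constants in $O(\cdot)$ are absolute. It suffices to show that typically $d(\tilde\theta,\theta)$ and $d(\breve\theta,\theta)$ are $O(\delta)$.

Call a variable \emph{tame} if its absolute value is $O((1+G)(1+L))$. By Lemma~\ref{lW}, the sample mean of a tame variable is typically within $\delta$ of its expectation, which is $O(1)$. By Lemma~\ref{lG}, $\sigma V$ and $H$ are tame. Together with Hoeffding's inequality and Lemma~\ref{lG}(iii), this shows that typically
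\begin{equation}\label{eq:typ}
|\ov X-p|\le\delta^2/2,\quad \sigma|\hat\eta-\eta|\le\delta,\quad \sigma|\ov V-\E V|\le\delta,\quad|\ov H-1|\le\delta .
\end{equation}
By Lemma~\ref{lD}(i), the SAM estimators then require only $m/\tilde m=1+O(\delta)$.

The refined estimators solve \eqref{eq:stein} for the test functions $f=-(\ln y)/x$ and $h=-(\ln x)/y$. The power series of $\ln(1-x)$ gives
\begin{equation}\label{eq:fh}
f,h\ge1,\qquad f'=1-yf\in[x/2,x],\qquad -h'=1-xh\in[y/2,y].
\end{equation}

\paragraph{Case 1: $w\ge n^{-1/2}$, SAM estimators.}
We claim that typically $(m/\sigma)\ov W=O(\delta)$. Note that $\ov W=W(\hat\eta-\eta)$ and $|W(v)|\le e^{|v|}-1$.
\begin{itemize}
\item If $m\ge1$, the claim follows from \eqref{eq:typ}.
\item If $w/2\le m<1$, Lemma~\ref{lG}(iii) with $r=m\rho(\delta)$ shows that $|\hat\eta-\eta|\le\delta$ is typical.
\item If $m<w/2$, then $m<1$ and $p\ge w/2$. Chernoff's bound $\PP(|\ov X-p|>\delta p)\le2e^{-np\delta^2/3}$ gives the claim.
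\end{itemize}
Since $\sigma\ov V=O(1)$, it follows that
\[
\frac m{\tilde m}=\frac{\ov H-m\ov W\cdot\ov V}{(1+q\ov W)(1-p\ov W)}=1+O(\delta).
\]

\paragraph{Case 1, refined estimators.}
Let $F=\kappa f-h$, with $\kappa$ chosen so that $F=0$ at $v=0$. Then $0<\kappa\le2\ln(1/p)$. Since $x/p=1+qW$,
\[
\kappa p\le1,\qquad \kappa x\le2x\ln(x/p)+2x\ln(1/x)\le2L+1 .
\]
By \eqref{eq:fh}, $0<F'\le1+\kappa x\le2+2L$. As $L$ increases with $|v|$ on each half-line, $|F|\le(2+2L)|v|$. Hence $F'$ and $\sigma F$ are tame.

For $v<0$ we have $F'\le2$, so $0\le G'F\le2H$. For $v>0$ we have $\int_0^vx=G/s+pv$, so $F\le2v+\kappa G/s$. Since $G'\le sx$, this gives $0\le G'F\le2H+\kappa xG$. Thus $G'F$ is tame too.

Put $\tau=\min(w,\sqrt w)$, and define $\mu$ and $\zeta$ by
\[
\breve\alpha=\alpha(1+\mu+p\zeta\tau/w),\qquad \breve\beta=\beta(1+\mu-q\zeta\tau/w).
\]
With $N=q\beta x+p\alpha y=m+(q-p)G'$, the equations \eqref{eq:stein} for $F$ and $f$ become
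\begin{equation}\label{eq:system}
\begin{bmatrix}\ov{G'F}&-(\tau/w)\ov{NF}\\[2pt] \ov{G'f}/\tau&-\ov{Nf}/w\end{bmatrix}
\binom\mu\zeta=\binom{\ov{F'}-\ov{G'F}}{(\ov{f'}-\ov{G'f})/\tau}.
\end{equation}
The right side has expectation zero. We show that each entry in \eqref{eq:system} is typically within $O(\delta)$ of its expectation.

In the first row all variables are tame, because $\tau/w\le1$ and $m\tau/w\le\sigma$. For the second row put $J=-\beta\ln y$, so that
\[
G'f=J-\alpha+\alpha f',\qquad Nf=qJ+p\alpha(1-f').
\]
Let $\psi$ and $\psi_1$ be the digamma and trigamma functions. For $|z|\le1/2$ and $b=\beta(1-z)$,
\[
\frac{d^2}{dz^2}\ln\E e^{zJ}=\beta^2[\psi_1(b)-\psi_1(b+\alpha)]\le\alpha\beta^2(2b^{-3}+b^{-2})\le16\alpha/\beta+4\alpha\le64w .
\]
Next, $f'=1-u/(e^u-1)$ with $u=J/\beta$, so $\alpha f'$ is a $1$-Lipschitz function of $J$. By symmetrization, its centred moment generating function is at most $\E\cosh z(J_1-J_2)\le e^{64wz^2}$. The same bound holds for $f'$, since $0\le f'\le1$ and $\E f'\le p\le2w$. Take $z=\pm\delta\tau/(128w)$ in Chernoff's bound. Each of the means of $J$, $\alpha f'$ and $f'$ is then within $\delta\tau$ of its expectation, except with probability $2\exp\{-n\delta^2\tau^2/(256w)\}$. This is typical because $\tau^2/w=\min(w,1)\ge n^{-1/2}$. As $\tau\le w$, the second row is settled.

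It remains to bound the inverse of the expected matrix. From $\E[G'f]=\E f'$ and \eqref{eq:fh},
\[
\E[G'f]/\tau\le p/\tau\le2,\qquad \E[Nf]=\alpha\E[Yf]+q\E f'\in[w/2,2w].
\]
So all its entries are $O(1)$. The terms in $\kappa$ cancel in its determinant, whose absolute value is
\[
\frac{\E[-h']\,\E[Nf]+\E[f']\,\E[Nh]}w\ge\frac q4\ge\frac18 .
\]
Hence typically $\mu,\zeta=O(\delta)$. It follows that $\ln(\breve m/m)$ and $\breve p-p$ are $O(\delta)$, and that $\breve\eta-\eta=O(\delta\tau/w)$. Since $\sigma\tau\le\tau^2\le w$, Lemma~\ref{lD}(i) gives $d(\breve\theta,\theta)=O(\delta)$.

\paragraph{Case 2: $w<n^{-1/2}$, SAM estimators.}
Now $\sigma=m$, and $m$ and $p$ tend to zero uniformly. For $v>0$ we have $G'(v)\ge m/(p+1/v)$, so
\[
G(\delta/m)\ge\frac\delta{2m}\,G'\!\left(\frac\delta{2m}\right)\ge\frac{\delta^2}{4w}.
\]
By Lemma~\ref{lG}(i) and a union bound, typically $\max_iV_i\le\delta/m$. Also,
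\[
m\E V=p-q+m[r(\alpha)-r(\beta)],\qquad r(z)=\psi(z+1)-\ln z\in(0,\ln(1+1/z)).
\]
Since $\alpha,\beta\ge m$, this tends to $-1$ uniformly. Thus \eqref{eq:typ} gives $m\ov V=-1+O(\delta)$ and $\ov X\le\delta^2$.

Let $\Delta=\ov{XV}/\ov X$. The function $x\ln(x/y)$ is convex in $x$, so $\hat\eta-\eta\le\Delta\le\max_iV_i$. Hence $m|\Delta|\le\delta$, and
\[
m/\tilde m=m(\Delta-\ov V)/\ov Y=1+O(\delta).
\]

\paragraph{Case 2, refined estimators.}
We work on the same event. Put $A_1=-\ov{\ln X}$, $A_2=-\ov{\ln Y}$, $B_1=\ov{Xh}$ and $B_2=\ov{Yf}$. By \eqref{eq:fh}, $f\le1-\ln y$, and this is at most $2+\delta/m$ at every observation. Therefore
\begin{equation}\label{eq:AB}
\ov X/2\le1-B_2\le\ov X\le A_2\le(2+\delta/m)\ov X .
\end{equation}
Also $B_1\le\delta$, because $xh\le\sqrt x$. Eliminating $\breve\beta$ from \eqref{eq:refined} gives
\[
\breve\alpha\,(A_1-B_1B_2/A_2)=1-B_1+(1-B_2)B_1/A_2=1+O(\delta).
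\]
Since $A_1=A_2-\eta-\ov V$, we have $mA_1=1+m|\eta|+O(\delta)$. We claim that $mB_1B_2/A_2=m|\eta|+O(\delta)$.

If $m|\eta|\le2\delta$, use $xh\le x(1-\ln x)$ and concavity to get
\[
0\le B_1B_2/A_2\le B_1/\ov X\le1-\ln\ov X\le2+|\hat\eta|\le2+3\delta/m .
\]
If $m|\eta|>2\delta$, then $|\eta|$ is large and all $T_i\le\eta/2$. Up to factors $1+O(e^{\eta/2})$, the quantities $B_1$, $B_2$ and $A_2$ equal $-\ov{XT}$, $1$ and $\ov X$. Hence $B_1B_2/A_2=-(\eta+\Delta)(1+O(e^{\eta/2}))$. Since $|\eta|e^{\eta/2}$ is bounded, the claim follows in this case too.

Thus $\breve\alpha=m(1+O(\delta))\le1$. The second equation in \eqref{eq:refined} reads
\[
e^{\breve\eta}=\frac{\breve\alpha A_2}{\breve\alpha B_2+1-B_2},
\]
and the denominator lies between $\max(\breve\alpha,\ov X/2)$ and $1$. By \eqref{eq:AB},
\[
e^{\breve\eta}\le2\breve\alpha(2+\delta/m)=O(\delta),\qquad
\breve\alpha\ov X\le e^{\breve\eta}\le(2+\delta/m)\ov X .
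\]
The first bound gives $\breve p=O(\delta)$ and $\breve m=\breve\alpha\breve q=m(1+O(\delta))$. The second gives $m|\breve\eta-\hat\eta|=O(m\ln(1/m))=O(\delta)$. Lemma~\ref{lD}(i) and \eqref{eq:typ} complete the proof.

\subsection{Proof of Proposition~\ref{p2}}

Write $\pi_n(\varepsilon)=\pi_n(\hat\theta_Z;\varepsilon)$, and suppose to the contrary that
\begin{equation}\label{eq:contra}
n^{-1/2}\ln\pi_n(\varepsilon)\to-\infty\qquad\text{for every }\varepsilon\in(0,1).
\end{equation}
No nontrivial combination of the rows of $Z$ vanishes almost everywhere, since otherwise $\hat\theta_Z$ would almost surely be undefined. For $0<\lambda\le1$, let $Q_\theta$ be the beta distribution with parameter $\lambda\theta$. In this proof $|\cdot|$ is the Euclidean norm.

\subsubsection{A uniform moment bound}

Fix $\theta_1=(a,b)$. For $e\in\R^2$ put $\xi=e^\T Z(X)\operatorname{diag}(1,\lambda,\lambda)$. We show that, under $Q_{\theta_1}$,
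\begin{equation}\label{eq:moment}
\E|\xi|^4\le C'(\E|\xi|^2)^2<\infty,
\end{equation}
where $C'$ does not depend on $e$ or $\lambda$.

Let $\theta_2=(3a/4,b)$, $\theta_3=(a,3b/4)$ and $\vartheta_j=(1,\theta_j)$. By \eqref{eq:laplace} and the Cauchy--Schwarz inequality, there is $C\ge1$, independent of $\lambda$, such that for all Borel sets $A$ and all $j$,
\[
Q_{\theta_1}(A)/C\le Q_{\theta_j}(A)\le C\,Q_{\theta_1}(A)^{1/2}.
\]
The $\vartheta_j$ are linearly independent. So there is $\gamma>0$ such that every $z\in\R^3$ satisfies $|z\cdot\vartheta_j|\ge\gamma|z|$ for some $j$. By Lemma~\ref{lD}(ii), we can choose $\varepsilon$, independent of $\lambda$, so that $d(\hat\theta_Z,\lambda\theta_j)\le\varepsilon$ implies $|\hat\theta_Z/\lambda-\theta_j|\le\gamma/2$.

Put $R=2(\max_j|\vartheta_j|+\gamma)/\gamma$, and consider the event
\[
|\xi_1|>Rnt,\qquad|\xi_1\cdot\vartheta_j|\ge\gamma|\xi_1|,\qquad|\xi_i|\le t\quad(2\le i\le n).
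\]
On it, $\sum_i\xi_i\cdot\vartheta\ne0$ for every $\vartheta$ within $\gamma/2$ of $\vartheta_j$. So the estimator fails under $Q_{\theta_j}$.

Let $\Gamma(t)=Q_{\theta_1}(|\xi|>t)$. For a suitable $j$, the first two conditions have $Q_{\theta_j}$-probability at least $\Gamma(Rnt)/(3C)$. If $\Gamma(t)\le(Cn)^{-2}$, the last condition has probability at least $(1-1/n)^{n-1}\ge1/3$. Hence
\begin{equation}\label{eq:boot}
\Gamma(t)\le(Cn)^{-2}\quad\Longrightarrow\quad\Gamma(Rnt)\le9C\pi_n(\varepsilon).
\end{equation}

By \eqref{eq:contra}, there is an integer $n_0\ge4R$ with $9C\pi_k(\varepsilon)\le(Ck^3)^{-2}$ for all $k\ge n_0$. Take any $t_0$ with $\Gamma(t_0)\le(Cn_0^3)^{-2}$. We claim that $\Gamma(nt_0)\le(Cn)^{-2}$ for all $n\ge n_0$. This is clear for $n\le n_0^3$. For larger $n$, it follows by induction from \eqref{eq:boot} with sample size $k=\lceil n^{1/3}\rceil$ and $t=kt_0$, because $Rk^2\le n\le k^3$.

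One more application of \eqref{eq:boot} gives $\Gamma(Rn^2t_0)\le9C\pi_n(\varepsilon)$ for all $n\ge n_0$. By \eqref{eq:contra}, $\E|\xi|^4$ is therefore at most a fixed multiple of $t_0^4$. In particular it is finite. Chebyshev's inequality now allows the choice $t_0=Cn_0^3(\E|\xi|^2)^{1/2}$, which proves \eqref{eq:moment}.

\subsubsection{The limiting system}

By \eqref{eq:moment} with $\lambda=1$, $Z$ is integrable under every beta distribution. By \eqref{eq:contra} and Lemma~\ref{lD}(ii), $\hat\theta_Z$ is consistent. The law of large numbers then shows that the columns $z_0,z_1,z_2$ of $Z$ satisfy
\[
I(\alpha,\beta):=\int_0^1(z_0+\alpha z_1+\beta z_2)\,x^{\alpha-1}y^{\beta-1}dx=0\qquad\text{for all }\alpha,\beta>0.
\]
Consequently,
\[
0=I(\alpha+1,1)+I(\alpha,2)-I(\alpha,1)=\int_0^1(xz_1+yz_2)\,x^{\alpha-1}dx .
\]
Thus all moments of $xz_1+yz_2$ vanish, and $xz_1+yz_2=0$ almost everywhere.

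For each $\lambda$, multiply $Z(X)\operatorname{diag}(1,\lambda,\lambda)$ on the left by an invertible matrix, so that the result $\Xi$ satisfies $\E[\Xi\Xi^\T]=I_2$ under $Q_{(1,1)}$. This does not change the estimator. By the last paragraph, $\Xi$ has columns $D$, $YF$ and $-XF$, for some random vectors $D,F\in\R^2$. Their fourth moments are bounded by \eqref{eq:moment}.

Along some sequence $\lambda\to0$, the law of $(U,D,F)$ under $Q_{(1,1)}$ therefore converges to a law $\Pi$, with convergence of the first two moments of $\Xi$. In the limit $U$ has density $\ell_{1,1}$, and $X$ becomes the indicator of $\{U>0\}$. Let $\Pi_-$ and $\Pi_+$ be the conditional laws given $U<0$ and $U>0$, with expectations $\E_-$ and $\E_+$. The normalization and the identity $I(\lambda,\lambda)=0$ give
\begin{equation}\label{eq:limit}
\E_\Pi[(e\cdot D)^2+(e\cdot F)^2]=|e|^2,\qquad \nu:=\E_-[D+F]=-\E_+[D-F].
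\end{equation}
For $b\ge1$, \eqref{eq:laplace} shows that the law of $(U,D,F)$ under $Q_{(1,b)}$ converges to the law with density $\ell_{1,b}(U)/\ell_{1,1}(U)$ relative to $\Pi$, because this density is bounded and continuous.

Let $S=\sum_{i\le n}\Xi_i$. For a closed cone $\mathcal C\subset\R^3$, the set of matrices whose kernel meets $\mathcal C$ only at the origin is open. The portmanteau theorem thus transfers lower bounds on the probability of this set from the limit to $\pi_n$. We use this twice.

First, we show that
\begin{equation}\label{eq:nondeg}
\Pi(e\cdot F\ne0)>0\qquad\text{for every }e\ne0 .
\end{equation}
Otherwise \eqref{eq:limit} shows that $e\cdot D$ has mean zero and positive variance under $\Pi$. By the central limit theorem, $\sum_ie\cdot D_i\ne0$ with probability tending to one, and then every vector in $\ker S$ has first coordinate zero. Let $\mathcal C$ be a narrow cone around $(1,1,1)$. By Lemma~\ref{lD}(ii), $\pi_n(\varepsilon)\to1$ for small $\varepsilon$, contrary to \eqref{eq:contra}.

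Second, for $0<\delta<1$ let
\[
\mathcal C_\delta=\{(t_0,t_1,t_2):\ |t_1-t_0|\le\delta t_0,\ \ 0\le t_0\le\delta t_2\}.
\]
By Lemma~\ref{lD}(ii), there is $\varepsilon=\varepsilon(\delta)$ such that, for large $n$ and all $\lambda$, $d(\hat\theta_Z,\lambda(1,\sqrt n))\le\varepsilon$ implies $(1,\hat\theta_Z/\lambda)\in\mathcal C_\delta$. Let $\PP^*$ be the law under which the first $n-1$ observations follow $\Pi_-$ and the last follows $\Pi_+$, independently. By \eqref{eq:cost}, for every $R>0$,
\begin{equation}\label{eq:transfer}
\pi_n(\varepsilon)\ge e^{-(R+1)\sqrt n}\ \PP^*\{U_n\le R,\ \ker S\cap\mathcal C_\delta=\{0\}\}.
\end{equation}
Under $\PP^*$, if $F_n\ne0$ and $\ker S$ meets $\mathcal C_\delta$ outside the origin, then
\begin{equation}\label{eq:kernel}
\sum_{i<n}(D_i+aF_i)+D_n-bF_n=0\qquad\text{for some }|a-1|\le\delta,\ b\ge1/\delta .
\end{equation}
Using the parameter $\lambda(\sqrt n,1)$ gives the mirror statements, with $\Pi_-$ and $\Pi_+$ exchanged.

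\subsubsection{Every limiting system fails}

Write $u\wedge u'$ for the determinant of two vectors in $\R^2$.

Suppose first that $\nu\ne0$. By \eqref{eq:nondeg} and symmetry, we may assume $\Pi_+(\nu\wedge F\ne0)>0$. Choose $R$ so that the event
\[
U_n,\ |D_n|,\ |F_n|\le R,\qquad|\nu\wedge F_n|\ge1/R
\]
has positive probability. Take the determinant of \eqref{eq:kernel} with $F_n$ and divide by $n-1$. On this event, the law of large numbers gives
\[
1/R\le|\nu\wedge F_n|\le\delta R\,|\E_-F|+o_P(1).
\]
For small $\delta$, this is violated with conditional probability tending to one. The probability in \eqref{eq:transfer} is then bounded away from zero, contrary to \eqref{eq:contra}.

Suppose now that $\nu=0$. Choose $e\ne0$ orthogonal to $\E_-F$. If $e\cdot F=0$ almost surely under $\Pi_+$, then $e$ is also orthogonal to $\E_+F$, and $\Pi_-(e\cdot F\ne0)>0$ by \eqref{eq:nondeg}. By symmetry we may therefore assume that
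\[
e\cdot\E_-F=0,\qquad\Pi_+(e\cdot F\ne0)>0 .
\]
Since $\nu=0$, also $e\cdot\E_-D=0$. A planar random walk with mean zero and finite variance is recurrent, so its probabilities of lying in the unit disc have a divergent sum \citep{chung}. Hence, for infinitely many $n$,
\[
\PP^*\Big\{\Big|\sum_{i<n}e\cdot D_i\Big|\le1,\ \Big|\sum_{i<n}e\cdot F_i\Big|\le1\Big\}\ge n^{-2}.
\]
Choose $R$ so that the independent event $\{U_n\le R,\ |e\cdot D_n|\le R,\ |e\cdot F_n|\ge1/R\}$ has positive probability $c$. On the intersection of the two events, \eqref{eq:kernel} forces $b\le R(R+3)$. This is impossible if $1/\delta>R(R+3)$. By \eqref{eq:transfer}, $\pi_n(\varepsilon)\ge cn^{-2}e^{-(R+1)\sqrt n}$ for infinitely many $n$. This contradicts \eqref{eq:contra} and completes the proof.

\subsection{Proof of Proposition~\ref{p3}}

\subsubsection{Proof of Proposition~\ref{p3} (i)}

Positivity follows from Lemma~\ref{lK}. We have $\check m=1/\ov K$, $\check p=\ov X$ and $\check\eta=\hat\eta$. By Lemmas~\ref{lG} and~\ref{lK}, $\E[mK]=1$ and $\E e^{mK/12}\le4$.

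Split the neighbouring pairs according to the parity of $i$. Each group consists of independent terms, and has at least $n/6$ of them when $n\ge3$. Bernstein's inequality for sub-exponential variables gives
\[
\PP(|m\ov K-1|>\delta)\le4e^{-cn\delta^2},\qquad0<\delta\le1,
\]
with an absolute $c$. For $n=2$ the bound is trivial when $c$ is small. The average over all pairs is a mixture of averages of $\lfloor n/2\rfloor$ independent terms, so it obeys the same bound \citep[Section 5]{hoeffding}.

In addition, $\PP(|\ov X-p|>\delta)\le2e^{-2n\delta^2}$, and Lemma~\ref{lG}(iii) gives $\PP(\sigma|\hat\eta-\eta|>\delta)\le2e^{-n\delta^2/3}$. Apply Lemma~\ref{lD}(i) with $\delta$ equal to a small absolute multiple of $\varepsilon$.

\subsubsection{Proof of Proposition~\ref{p3} (ii) and (iii)}

For (ii), let $t=13\varepsilon\le1$. The means of $\Beta(1,1)$ and $\Beta(1+t,1)$ differ by at least $t/6$, so their distance exceeds $2\varepsilon$. Their Kullback--Leibler divergence is $t-\ln(1+t)\le t^2/2$. Any test between them has maximal error probability at least $\frac14e^{-nt^2/2}$ \citep[Theorem 2.2]{tsybakov}. This proves (ii).

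For (iii), $\theta^*$ and $\check\theta$ share the same $p$ and $\eta$, so Lemma~\ref{lD}(i) gives $d(\theta^*,\check\theta)=O(\delta_n)$. The bound follows from (i) and the triangle inequality. For fixed $\theta$, both $\check s$ and $\tilde s$ equal $s+O_P(n^{-1/2})$. Hence $s^*=\tilde s$ with probability tending to one.

\subsection{Proof of Proposition~\ref{p4}}

The ML estimator exists almost surely, and the log-likelihood is concave. If $d(\hat\theta_{\rm ML},\theta)>\varepsilon$, then some $\theta'$ between $\theta$ and $\hat\theta_{\rm ML}$ has $d(\theta',\theta)=\varepsilon$ and likelihood at least that of $\theta$.

Standardize $T$ to have mean zero and variance one under $\theta$. Let $g_0$ and $g$ be its densities under $\theta$ and $\theta'$. Both are log-concave. Every log-concave density with mean zero and variance one is at most $Ae^{-|t|/A}$, with an absolute $A$ \citep[Theorem 2]{kim}. Apply this to $g_0$ and to the standardization of $g$. Since $\int\min(g_0,g)\ge1/2$, the mean, the variance and the reciprocal variance of $g$ are bounded by absolute constants. So all possible $g$ are unimodal and lie under one envelope $A'e^{-|t|/A'}$.

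On each cell of a fine grid in a long interval, replace $g$ by its supremum rounded up to a multiple of the mesh. Outside the interval, replace it by the envelope. This yields $g^+\ge g$ with $\int(g^+-g)\le\varepsilon^4/16$, and the number $C_\varepsilon$ of possible $g^+$ does not depend on $\theta$. For each of them,
\[
\int\sqrt{g^+g_0}\le\int\sqrt{gg_0}+\varepsilon^2/4\le1-\varepsilon^2/4 .
\]
Markov's inequality for $\prod_i(g^+/g_0)^{1/2}$ and a union bound finish the proof.

\subsection{Inequalities for the beta distribution}\label{sec:lemmas}

The following statements hold for all $\alpha,\beta>0$.

\begin{lemma}\label{lG}
\begin{enumerate}[(i)]
\item $G\ge m\rho(v)\ge\rho(\sigma v)\ge\sigma|v|-2$. Moreover, $\E e^{G/2}\le2$ and $\E e^L\le5$.
\item $0\le H\le4G(1+L)$.
\item $\PP\{m\rho(\hat\eta-\eta)\ge r\}\le2e^{-nr}$ for $r>0$. In particular, $\PP\{\sigma|\hat\eta-\eta|\ge\delta\}\le2e^{-n\delta^2/3}$ for $0<\delta\le1$.
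\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
(i) We have $G(0)=G'(0)=0$, $G''(0)=m$ and $|G'''|\le G''$. Hence $G''\ge me^{-|v|}$, and $G\ge m(|v|-1+e^{-|v|})\ge m\rho(v)$. The last step uses $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$. The next two inequalities follow from the definition of $\rho$. By convexity $G(v)/2\ge G(v/2)$, so $\int e^{-G/2}\le2\int e^{-G}$. Finally, $W=X/p-Y/q$ gives $\E|W|\le2$.

(ii) By symmetry take $v>0$. Integrating $G'''\le G''$ twice gives $G'\le G+mv$, and (i) gives $mv^2\le(2+v)G$. Hence $H\le2(1+v)G$. Let $v_0=\ln(1+1/p)$. For $v\le v_0$ we have $W\ge(e^v-1)/2$, so $v\le L$ and the claim follows. For $v>v_0$ we have $v_0\le L(v)$ and $G'(v)\le m/p=2G'(v_0)$. Therefore
\[
H(v)\le2H(v_0)+2(v-v_0)G'(v_0)\le4(1+L(v))G(v_0)+2[G(v)-G(v_0)]\le4(1+L(v))G(v).
\]

(iii) This also follows from \citet{perrault}; here is a direct proof. For $a,b>0$, the substitution $x\mapsto ax/(ax+by)$ shows that $\E(aX+bY)^{-s}=a^{-\alpha}b^{-\beta}$. Fix $x>p$ and take $a=p/x$, $b=q/y$. If $\ov X\ge x$, then
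\[
\prod_i(aX_i+bY_i)\le(a\ov X+b\ov Y)^n\le1 .
\]
By Markov's inequality, $\PP(\ov X\ge x)\le(a^{-\alpha}b^{-\beta})^n=e^{-nG}$, with $G$ evaluated at $x$. The lower tail is symmetric. Now use (i) and $\rho(\delta)\ge\delta^2/3$. \hfill$\square$

\begin{lemma}\label{lK}
The kernel \eqref{eq:K} is positive for $x_1\ne x_2$. It satisfies $\E K(X_1,X_2)=1/m$ and $mK(x_1,x_2)\le6[G(v_1)+G(v_2)]$.
\end{lemma}

\noindent\emph{Proof.}
Both $\ln(x_1/x_2)$ and $-\ln(y_1/y_2)$ have the sign of $x_1-x_2$, which gives positivity. Their sum is $t=v_1-v_2$. Both denominators in \eqref{eq:K} are at least $x_1y_2+x_2y_1$, while $x_1-x_2=x_1y_2-x_2y_1$. Hence
\[
K\le\tfrac32|t|\tanh(|t|/2)\le3\rho(t)\le6[\rho(v_1)+\rho(v_2)],
\]
where the last step uses the convexity of $\rho$ and $\rho(2v)\le4\rho(v)$. Lemma~\ref{lG}(i) gives the stated bound.

For the mean, expand $1/(1-y_1y_2)$ in a geometric series. The factor $(y_1y_2)^j$ turns both observations into $\Beta(\alpha,\beta+j)$ variables, with weight $a_j=(\E Y^j)^2$. We use the identities $\Cov(X,\ln X)=\beta/s^2$ and $\Cov(X,\ln Y)=-\alpha/s^2$, on which \citet{chen} base the SAM estimators. Since $a_{j+1}=a_j(\beta+j)^2/(s+j)^2$, the first term of \eqref{eq:K} has expectation
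\[
\sum_{j\ge0}a_j\,\frac{2(\beta+j)+\alpha}{(s+j)^2}=\sum_{j\ge0}\frac{a_j-a_{j+1}}\alpha=\frac1\alpha .
\]
By symmetry the second term has expectation $1/\beta$. \hfill$\square$

\begin{lemma}\label{lD}
Let $m',p',\eta'$ correspond to a second parameter $\theta'$, and write $d=d(\theta,\theta')$. With an absolute constant $C$,
\begin{enumerate}[(i)]
\item $d\le C\{|\ln(m'/m)|+|p'-p|+\sigma|\eta'-\eta|\}$;
\item $|p'-p|\le d$ and $|m'-m|/(m'+m)\le C\sqrt d$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
(i) Along a smooth path of parameters, $d$ is at most the integral of the expected absolute score. Move first in $\eta$ with $m$ fixed, and then in $\ln m$. The score for $\ln m$ is $\E G-G$, whose expected absolute value is $O(1)$ by Lemma~\ref{lG}(i). The score for $\eta$ is the centred version of
\[
p\alpha\ln X-q\beta\ln Y=mV+(q-p)G+\text{constant}.
\]
For $m>1$, the right side and Lemma~\ref{lG}(i) bound its expected absolute value by $O(\sqrt m)$. For $m\le1$ we use the left side and
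\[
\E[-\ln X]=\sum_{j\ge0}\frac\beta{(\alpha+j)(s+j)}\le\frac{q+\beta}\alpha .
\]
Together with its mirror image, this bounds the expected absolute score by $4(m+pq)$. Since $pq\,d\eta=dp$, (i) follows.

(ii) The first bound holds because $p=\E X$ and $0<X<1$. For the second, let $P$ and $P'$ be the laws of $(X_1,X_2)$ under the two parameters. By Lemmas~\ref{lG} and~\ref{lK} and the Cauchy--Schwarz inequality,
\[
\left|\frac1m-\frac1{m'}\right|\le\left(\int K^2\,d(P+P')\right)^{1/2}(4d)^{1/2}\le C\left(\frac1m+\frac1{m'}\right)\sqrt d .
\]
\hfill$\square$

The last lemma is a standard bound for stretched exponential tails \citep{nagaev}.

\begin{lemma}\label{lW}
Let $\xi$ be a function of $X$ with $|\xi|\le A(1+G)(1+L)$. Then $\E|\xi|$ is bounded in terms of $A$. Moreover, $\PP(|\ov\xi-\E\xi|>\delta)\le Ce^{-c\sqrt n}$, where $c$ and $C$ depend only on $A$ and $\delta$.
\end{lemma}

\noindent\emph{Proof.}
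We have $\sqrt{|\xi|}\le\sqrt A\,(2+G+L)/2$. By Lemma~\ref{lG}(i) and the Cauchy--Schwarz inequality, $\E\exp(\sqrt{|\xi|}/B)\le B$ for some $B=B(A)$. Let $\xi^\circ=\min(\xi,n)$ and $z=1/(2B\sqrt n)$, so that $z\xi^\circ\le\sqrt{|\xi|}/(2B)$. From $e^t\le1+t+t^2e^{t_+}$ we get $\E e^{z\xi^\circ}\le\exp(z\E\xi+B'/n)$, with $B'=B'(A)$. Hence
\[
\PP(\ov\xi-\E\xi>\delta)\le nBe^{-\sqrt n/B}+e^{B'-\delta\sqrt n/(2B)}.
\]
The same argument applies to $-\xi$. \hfill$\square$

\end{document}
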